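# From Baselines to Coverage: Asymptotically Exact Difference-in-Differences Bounds under Reversible Markov Selection Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust difference-in-differences bounds of Ban, Kédagni, Chen, and Denteh require the post-treatment selection bias to fall within the range of $K$ pre-treatment biases. We ask how reliable this can be made by fixing the $K$ dates well. We assume no anticipation and a bias that is a function of an unobserved stationary reversible Markov chain, with no condition on mixing. The infimum over dates of the worst-case failure probability is $2/(K+1)$, the value for independent biases, whereas equally spaced dates give order $K^{-1/2}$. The failure probability can be made to converge to $2/(K+1)$ uniformly over all such processes without ties if and only if $K+1$ is a power of two. The construction places the dates on a finite Cantor set. With $K+1=2^m\ge4$ and $N$ pre-treatment periods, the smallest uniform coverage error lies between $N^{-1/(m-1)}$ and $N^{-1/(15(m-1))}$, up to constants depending on $K$. Nearly exact coverage is therefore possible, but only with long histories.

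**Keywords**: Difference-in-differences; bias set stability; information set; reversible Markov chain; distribution-free coverage

## 1. Introduction

Difference-in-differences (DID) uses pre-treatment outcome gaps to learn about a post-treatment selection bias that is never observed. Manski and Pepper (2018) and Rambachan and Roth (2023) limit the change in this bias through a sensitivity parameter. Ban, Kédagni, Chen, and Denteh (2022, henceforth BKCD) instead select an *information set* of baseline periods. They assume *bias set stability*: the post-treatment bias lies between the smallest and largest baseline biases. Their bounds on the average treatment effect on the treated (ATT) are sharp under this assumption.

What remains to be improved is the chance that the assumption holds. Suppose aggregate shocks move the bias. If the biases are i.i.d. and continuously distributed, bounds built from $K$ baselines miss the ATT with probability $2/(K+1)$. Persistence can make matters much worse. With eight consecutive baselines, as in BKCD's coca application, the probability rises from 22% to about 39% for an autoregression near a unit root.

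This paper determines how much of that loss the choice of information set can remove. We maintain no anticipation and let the bias be any function of a latent stationary reversible Markov chain. The chain may mix arbitrarily slowly or not at all. We make three contributions.

First, we solve the minimax problem for every $K$. With geometrically spaced even lags, the worst-case failure probability tends to $2/(K+1)$ as the ratio between lags grows, and no information set does better. Given a long enough history, 40 baselines guarantee 95% coverage. Equal spacing needs more than 500.

Second, we construct information sets whose coverage is asymptotically distribution-free. When $K+1=2^m$ and the lags form a finite Cantor set with growing ratio, the rank of the post-treatment bias becomes uniform, absent ties. The convergence is uniform over all processes in our class. BKCD's bounds can then be trimmed at a known cost in coverage.

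The closest earlier work concerns significance tests for reversible chains. Chikina, Frieze, and Pegden (2017) show that a stationary state exceeds its next $K$ successors with probability at most $(K+1)^{-1/2}$, and that this order is best possible. Guarantees of order $1/K$ are available from two or more trajectories (Besag and Clifford, 1989; Chikina, Frieze, Mattingly, and Pegden, 2020; see also Barber and Ramdas, 2026). A DID study has only the past, so those tests do not apply. Conformal methods for one dependent series, such as Chernozhukov, Wüthrich, and Zhu (2021) and the thinning method of Zheng and Proutiere (2024), rely on mixing. To our knowledge, it was not known that fixed dates on one side of the tested state can attain the i.i.d. probabilities without it.

Third, we prove a converse. If $K+1$ is not a power of two, no sequence of fixed information sets has asymptotically distribution-free coverage. If $K+1=2^m\ge 4$, a uniform coverage error of $\eta$ requires a history of order at least $\eta^{-(m-1)}$. Our construction uses order $\eta^{-15(m-1)}$.

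Section 2 describes the model. Sections 3–5 present the three results, Section 6 treats multiple treatment periods, and Section 7 concludes. Proofs are in the appendix.

## 2. Setting

### 2.1. The baseline model

Treatment $D$ occurs between periods 0 and 1. Expectations over units condition on the path of aggregate shocks, and probabilities refer to that path. Write
$$\theta_t^{OLS}=\mathbb E[Y_t\mid D=1]-\mathbb E[Y_t\mid D=0],\qquad SB_t=\mathbb E[Y_t(0)\mid D=1]-\mathbb E[Y_t(0)\mid D=0].$$
Then $\theta_1^{OLS}=ATT+SB_1$.

**Assumption 2.1 (No anticipation).** $\theta_t^{OLS}=SB_t$ for all $t\le0$.

**Assumption 2.2 (Reversible latent state).** $SB_t=f(Z_t)$, where $f$ is measurable and $(Z_t)_{t\in\mathbb Z}$ is a stationary Markov chain on a standard Borel space such that $(Z_0,Z_1)$ and $(Z_1,Z_0)$ have the same law.

The researcher knows neither $f$ nor the chain. Let $\mathcal P$ be the class of these bias processes. Let $\mathcal P_0\subset\mathcal P$ contain those without ties, meaning $\mathbb P(SB_s=SB_t)=0$ for $s\ne t$.

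**Example 2.1.** In BKCD's factor model (their Appendix C), the bias is affine in a common factor. Assumption 2.2 holds if that factor is i.i.d., a stationary Gaussian AR(1), or a stationary two-state Markov chain. It also holds for any function of independent components of these kinds, because a product of independent reversible chains is reversible. It excludes deterministic trends and treatment dates chosen in response to the state.

### 2.2. Information sets and coverage

An information set is a nonrandom set of positive integer lags $\mathcal H=\{h_1<\dots<h_K\}$. Under Assumption 2.1, the DID estimand at lag $h$ is
$$\theta^{DID}_h\equiv\theta_1^{OLS}-\theta^{OLS}_{1-h}=ATT+SB_1-SB_{1-h}.$$

**Definition 2.1.** For an integer $0\le k\le (K-1)/2$, let $\Theta_k(\mathcal H)$ be the closed interval from the $(k+1)$th smallest to the $(k+1)$th largest of $(\theta_h^{DID})_{h\in\mathcal H}$. Its failure probability is
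$$M_k(\mathcal H)=\mathbb P\{ATT\notin\Theta_k(\mathcal H)\}.$$

The interval $\Theta_0$ is the identified set in BKCD's Proposition 3.1, and $M_0$ is the probability that bias set stability fails.

## 3. Minimizing the failure probability

We begin with benchmarks that follow from Sparre Andersen (1954) and Chikina, Frieze, and Pegden (2017). Put $a_j=\binom{2j}{j}4^{-j}$, so that $a_j\sim(\pi j)^{-1/2}$.

**Proposition 3.1.** *Under Assumption 2.1, every information set satisfies*
$$\sup_{\mathcal P}M_0(\mathcal H)\ge\max\Big\{\frac2{K+1},\,2a_{h_K}\Big\}.$$
*If $\mathcal H=\{d,2d,\dots,Kd\}$, then $2a_K\le\sup_{\mathcal P}M_0(\mathcal H)\le 2/\sqrt{K+1}$.*

See Appendix A.1. Widening a regular grid does not help, because the chain can slow down to match it. The next result shows that unequal gaps do help.

**Proposition 3.2.** *Suppose Assumptions 2.1 and 2.2 hold. If all lags are even and $h_{j+1}\ge Lh_j$ for all $j<K$, where $L\ge2$, then*
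$$M_0(\mathcal H)\le\frac2{K+1}+26(K-1)L^{-1/15}.$$
*Consequently, for every $K\ge1$,*
$$\inf_{|\mathcal H|=K}\ \sup_{\mathcal P}M_0(\mathcal H)=\frac2{K+1}.$$

The proof, in Appendix A.3, rests on the following lemma. Let $P$ be the transition kernel. We identify a law on $\mathbb R$ with its distribution function and write $\|\cdot\|$ for the supremum norm.

**Lemma 3.1.** *Let $(Z_t)$ be a stationary reversible chain and $z\mapsto G_z$ a probability kernel into $\mathbb R$. Define $G_z^t=\int G_y\,P^t(z,dy)$. For every even $s\ge2$ and every $t\ge1$,*
$$\mathbb E\,\|G^t_{Z_s}-G^t_{Z_0}\|\le6\,(s/t)^{1/15}.$$

See Appendix A.2. A distant forecast may depend strongly on the current state, but a few steps of the chain barely change it.

**Remark 3.1.** At one fixed threshold, such a bound follows from the spectral theorem. Our threshold will be the realized post-treatment bias, so we need the supremum inside the expectation. Vector-valued results such as Pisier (1982) impose geometric conditions that the supremum norm fails. The proof uses the order of the real line instead.

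**Remark 3.2.** Stationarity alone is insufficient. Let the bias increase by one modulo $J$ each period, from a uniform start. Then $M_0(\mathcal H)\ge1-h_K/J$. Choosing the direction by a single fair coin gives the same bound for a process whose law is invariant under time reversal. The reversible Markov state in Assumption 2.2 therefore matters too.

## 4. Attaining distribution-free coverage

Proposition 3.2 bounds the failure probability only from above and does not cover trimming. We now address both points.

**Definition 4.1 (Cantor information set).** For integers $m\ge1$ and $L\ge4$ and an even $d\ge2$, let
$$\mathcal C(m,L,d)=\Big\{d\sum_{i=0}^{m-1}e_iL^i:\ e_i\in\{0,1\}\Big\}\setminus\{0\}.$$

This set has $K=2^m-1$ lags. For example, $\mathcal C(3,10,2)=\{2,20,22,200,202,220,222\}$.

**Proposition 4.1.** *Suppose Assumptions 2.1 and 2.2 hold, and let $\mathcal H=\mathcal C(m,L,d)$. For every process in $\mathcal P_0$ and every $0\le k\le(K-1)/2$,*
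$$\Big|M_k(\mathcal H)-\frac{2(k+1)}{K+1}\Big|\le14(m-1)L^{-1/15}.$$
*The implied upper bound on $M_k(\mathcal H)$ holds throughout $\mathcal P$.*

See Appendix A.4. The post-treatment date lies in a nested sequence of symmetric blocks of sizes $2,4,\dots,2^m$. Reversing time inside a block exchanges its halves and preserves its law. By Lemma 3.1, the reversal hardly affects comparisons with more distant dates. The two halves therefore receive nearly equal expected shares of the extreme ranks.

**Remark 4.1.** The biases need not become independent or exchangeable as $L$ grows, since the chain may change with $L$. The conclusion concerns only the rank of $SB_1$.

**Remark 4.2.** Suppose the gaps are observed with i.i.d. additive errors independent of $(Z_t)$. Appending the error to the state shows that Propositions 3.2 and 4.1 apply to the estimated bounds. Also, under BKCD's exponentially bounded anticipation, their jointly robust set (their Proposition 5.1) contains the ATT whenever bias set stability holds. Our upper bounds for $k=0$ thus apply to that set without Assumption 2.1.

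## 5. Limits to distribution-free coverage

For $N\ge K$, define the uniform coverage error and its smallest value by
$$\rho(\mathcal H)=\sup_{\mathcal P_0}\Big|M_0(\mathcal H)-\frac2{K+1}\Big|,\qquad \rho^*(K,N)=\min_{|\mathcal H|=K,\ h_K\le N}\rho(\mathcal H).$$
Since $\mathcal P_0$ contains continuous i.i.d. sequences, $2/(K+1)$ is the only possible distribution-free failure probability.

**Proposition 5.1.** *Maintain Assumption 2.1 and let $K\ge2$. There are positive constants $c_K,C_K$ such that, for all $N\ge K$:*

1. *If $K+1$ is not a power of two, then $\rho^*(K,N)\ge c_K$.*
2. *If $K+1=2^m$, then*
$$c_K\,N^{-1/(m-1)}\le\rho^*(K,N)\le C_K\,N^{-1/(15(m-1))}.$$

See Appendix A.5. For $K=1$, the error is zero. For larger $K$, a small error forces the $K+1$ dates to split into two tight groups of equal size. The group containing the post-treatment date must itself have a small error, so the splitting repeats. Each repetition halves the number of dates and requires a new time scale.

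## 6. Extension to multiple treatment periods

Two of BKCD's applications pool several post-treatment periods. Let $T$ be odd, and let the target be the average of $ATT_t=\theta_t^{OLS}-SB_t$ over $t=1,\dots,T$. For $h\ge T$, pool the baselines in the same way:
$$\bar\theta_h^{DID}=\frac1T\sum_{t=1}^T\big(\theta_t^{OLS}-\theta_{t-h}^{OLS}\big).$$

**Proposition 6.1.** *Suppose Assumptions 2.1 and 2.2 hold, $T$ is odd, and $d>T$. Form the trimmed interval from $\bar\theta_h^{DID}$, $h\in\mathcal C(m,L,d)$. Its probability of missing the pooled ATT satisfies the upper bound in Proposition 4.1. It satisfies the two-sided bound if the $K+1$ window averages of the bias are almost surely distinct.*

Appendix A.4 proves this together with Proposition 4.1.

## 7. Conclusion

Under no anticipation and a stationary reversible latent state, the choice of baselines can make bias set stability as reliable, in the limit, as under independence. Coverage can be made asymptotically distribution-free exactly when $K+1$ is a power of two.

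These results describe what long histories permit. Our error bounds are uninformative for short panels, and distant baselines can widen the interval when the bias is persistent. We have not closed the factor of 15 between the exponents in Proposition 5.1, or found the shortest history that suffices for the guarantee in Proposition 3.2. The lower bounds concern fixed information sets.

## References

Ban, K., D. Kédagni, Z. Chen, and A. Denteh (2022). From pre-trends to bounds: Robust difference-in-differences. arXiv:2211.06710, revised version.

Barber, R. F., and A. Ramdas (2026). Monte Carlo testing: Non-asymptotic guarantees without joint exchangeability. arXiv:2607.23010.

Besag, J., and P. Clifford (1989). Generalized Monte Carlo significance tests. *Biometrika* 76.

Chernozhukov, V., K. Wüthrich, and Y. Zhu (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. *JASA* 116.

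Chikina, M., A. Frieze, J. Mattingly, and W. Pegden (2020). Separating effect from significance in Markov chain tests. *Statistics and Public Policy* 7.

Chikina, M., A. Frieze, and W. Pegden (2017). Assessing significance in a Markov chain without mixing. *PNAS* 114.

Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. *Annals of Mathematical Statistics* 22.

Manski, C. F., and J. V. Pepper (2018). How do right-to-carry laws affect crime rates? *Review of Economics and Statistics* 100.

Meng, X.-L. (1994). Posterior predictive p-values. *Annals of Statistics* 22.

Newman, D. J. (1976). Derivative bounds for Müntz polynomials. *Journal of Approximation Theory* 18.

Pisier, G. (1982). Holomorphic semi-groups and the geometry of Banach spaces. *Annals of Mathematics* 115.

Rambachan, A., and J. Roth (2023). A more credible approach to parallel trends. *Review of Economic Studies* 90.

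Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. *Mathematica Scandinavica* 2.

Zheng, F., and A. Proutiere (2024). Conformal predictions under Markovian data. arXiv:2407.15277.

## Appendix A. Proofs

We index the chain by lag, which leaves its law unchanged. Unless stated otherwise, $X_h=f(Z_h)$ is the bias at lag $h$, so $X_0$ is the post-treatment bias. The stationary law is $\mu$, and $n=K+1$.

### A.1. A proof of Proposition 3.1

Continuous i.i.d. biases give $M_0=2/n$.

Next take a stationary Gaussian AR(1) with unit innovation variance and let its coefficient tend to one. The vector $(X_h-X_0)_{h\le h_K}$ converges in law to a Gaussian random walk. By Sparre Andersen's theorem, a random walk with continuous symmetric increments stays negative for $j$ steps with probability $a_j$. Taking $j=h_K$ and both signs gives $2a_{h_K}$. On an equally spaced grid, the sampled walk gives $2a_K$.

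For the upper bound, we repeat the argument of Chikina, Frieze, and Pegden. Let $u(Z_0)=\mathbb P(X_0>X_d,\dots,X_{Kd}\mid Z_0)$. Past and future are conditionally i.i.d., so $\mathbb Eu(Z_0)^2$ is the probability that $X_0$ strictly exceeds its $K$ grid neighbors on each side. At most one of any $n$ consecutive grid points has this property. Hence $\mathbb Eu(Z_0)\le n^{-1/2}$. Apply the same bound to $-f$. ∎

### A.2. A proof of Lemma 3.1

It suffices to prove, for all integers $s,t\ge1$, that
$$\mathbb E\|G^t_{Z_{2s}}-G^t_{Z_0}\|\le6(s/t)^{1/15}.$$
This is trivial if $t<2s$, so assume $t\ge2s$.

We may take every $G_z$ continuous and strictly increasing. Otherwise, convolve with $N(0,\sigma^2)$, which commutes with $P$, and let $\sigma\downarrow0$. The bound passes to the limit by Fatou's lemma, because the supremum distance is lower semicontinuous under weak convergence.

*Step 1: A discrepancy persists on an interval.* Let $F,F'$ be continuous, strictly increasing distribution functions with $\|F-F'\|=\epsilon>0$. Let $x$ be the smallest point attaining this distance. Define $I$ as the closed interval of $F$-mass $\epsilon/2$ that ends at $x$ if $F(x)>F'(x)$, and starts at $x$ otherwise. By monotonicity,
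$$|F-F'|\ge\epsilon/2\ \text{ on }I,\qquad\text{so}\qquad\int(F-F')^2\,dF\ge\epsilon^3/8.\tag{A.1}$$
If $\epsilon=0$, take $I$ empty.

*Step 2: Later forecasts put mass on that interval.* For $r\ge0$ and $u\ge\max(r,s)$, define
$$\delta_u=\mathbb E\|G^{u-s}_{Z_s}-G^u_{Z_0}\|,\qquad \mathcal E(u,r)=\mathbb E\int\big(G^{u-s}_{Z_s}-G^u_{Z_0}\big)^2\,dG^{u+2r}_{Z_0}.$$
We claim that
$$\mathcal E(u,r)\ge2^{-11}\delta_u^5.\tag{A.2}$$

Write $\delta=\delta_u$. Draw $W\sim\mu$. Given $W$, draw $V$, $(A_1,B_1)$ and $(A_2,B_2)$ independently, with
$$V\sim G_W^{u-r},\qquad A_i\sim P^r(W,\cdot),\qquad B_i\mid(W,A_i)\sim P^s(A_i,\cdot).$$
Put $F_i=G^u_{A_i}$. Let $\epsilon_i$ and $I_i$ come from Step 1 applied to $(F_i,G^{u-s}_{B_i})$, so that $\mathbb E\epsilon_i=\delta$.

By reversibility, $W$ has law $P^r(A_1,\cdot)$ given $(A_1,B_1)$. Under this conditioning, $V$ therefore has law $F_1$, and $F_2$ has mean $G^{u+2r}_{A_1}$. The second fact and (A.1) give
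$$\mathcal E(u,r)\ge\tfrac14\,\mathbb E[\epsilon_1^2F_2(I_1)].$$

Split $I_i$ into left and right halves of $F_i$-mass $\epsilon_i/4$, and call the left half $J_i$. Suppose $V\in J_1\cap J_2$. If $I_2$ ends no later than $I_1$, its right half lies inside $I_1$, and $F_2(I_1)\ge\epsilon_2/4$. Otherwise $F_1(I_2)\ge\epsilon_1/4$. Setting $\Gamma_i=\epsilon_i\mathbf 1\{\epsilon_i\ge\delta/2,\ V\in J_i\}$, we obtain in all cases
$$\epsilon_1^2F_2(I_1)+\epsilon_2^2F_1(I_2)\ge\tfrac\delta8\,\Gamma_1\Gamma_2.$$

The $\Gamma_i$ are i.i.d. given $(W,V)$, so $\mathbb E[\Gamma_1\Gamma_2]\ge(\mathbb E\Gamma_1)^2$. The conditional law of $V$ gives
$$\mathbb E\Gamma_1=\tfrac14\,\mathbb E\big[\epsilon_1^2\mathbf 1\{\epsilon_1\ge\delta/2\}\big]\ge\tfrac14\big(\delta^2-\tfrac{\delta^2}4\big)=\tfrac3{16}\delta^2.$$
By symmetry in the two indices,
$$\mathcal E(u,r)\ge\tfrac14\cdot\tfrac{\delta}{16}\cdot\tfrac9{256}\delta^4\ge2^{-11}\delta^5.$$

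*Step 3: Some horizon has a small update.* For each $x$, the process $G^{t-r}_{Z_r}(x)$, $0\le r\le t$, is a martingale in $[0,1]$. Let $q=\lfloor t/(2s)\rfloor\ge t/(4s)$. Given $Z_0$, its expected squared increments over the first $q$ blocks of length $s$ sum to at most $1/4$.

Integrate this inequality against $G^t_{Z_0}(dx)$. Given $(Z_r,Z_{r+s})$, that measure has mean $G^{t+r}_{Z_r}$, by reversibility and the Markov property. Hence
$$\sum_{r\in\{0,s,\dots,(q-1)s\}}\mathcal E(t-r,r)\le\tfrac14.$$
Each term has $t-r\ge\max(r,s)$. By (A.2), some $u\in[s,t]$ satisfies $\delta_u^5\le2^{11}s/t$, and thus $\delta_u\le5(s/t)^{1/5}$.

*Step 4: Transfer to horizon $t$.* Put $v=u-s$. Both $(Z_s,Z_0)$ and $(Z_s,Z_{2s})$ are distributed as $(Z_0,Z_s)$. Comparing through $G^u_{Z_s}$ gives
$$\mathbb E\|G^v_{Z_{2s}}-G^v_{Z_0}\|\le2\delta_u.$$
Take conditional expectations given $Z_0$ and then apply $P^{t-v}$. By Jensen's inequality and stationarity, neither operation increases the expected norm. Therefore
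$$\eta\equiv\mathbb E\|G^{t+2s}_{Z_0}-G^t_{Z_0}\|\le10(s/t)^{1/5}.$$

Now let $F=G^t_{Z_0}$ and $F'=G^t_{Z_{2s}}$. Integration by parts gives the identity behind Lehmann's (1951) two-sample test:
$$\int(F-F')^2dF=\int F^2dF'+\int F'^2dF-\tfrac23.$$
The pair $(F,F')$ is exchangeable, and $\int F^2dF=1/3$. It follows that
$$\mathbb E\int(F-F')^2dF=2\,\mathbb E\int F^2\,d\big(G^{t+2s}_{Z_0}-F\big)\le2\eta,$$
where the last step integrates by parts again. By (A.1), $\mathbb E\|F-F'\|^3\le16\eta\le160(s/t)^{1/5}$. Jensen's inequality and $160<6^3$ finish the proof. ∎

### A.3. A proof of Proposition 3.2

Define
$$q_j=\mathbb P(X_{h_j}<X_0\mid Z_0),\qquad b_j=\mathbb P(X_{h_i}<X_0\text{ for all }i\ge j\mid Z_0).$$
Fix $j<K$. Let $G_z$ be the law of $\max_{i>j}X_{h_i}$ given $Z_{h_{j+1}}=z$, and put $s=h_j$ and $t=h_{j+1}-h_j$. By the Markov property,
$$b_j=\mathbb E\big[\mathbf 1\{X_s<X_0\}\,G^t_{Z_s}(X_0-)\mid Z_0\big],\qquad b_{j+1}=G^{t+s}_{Z_0}(X_0-).$$
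Here $G^{t+s}_{Z_0}=\mathbb E[G^t_{Z_s}\mid Z_0]$ and $s/t\le2/L$. The triangle inequality, Jensen's inequality and Lemma 3.1 give
$$\mathbb E|b_j-q_jb_{j+1}|\le\mathbb E\|G^t_{Z_s}-G^{t+s}_{Z_0}\|\le2\,\mathbb E\|G^t_{Z_s}-G^t_{Z_0}\|\le13L^{-1/15}.$$
Since $b_K=q_K$, telescoping yields
$$\mathbb Eb_1\le\mathbb E\prod_{j=1}^Kq_j+13(K-1)L^{-1/15}.$$

To bound the product, we combine the midpoint device of Besag and Clifford (1989) with the convexity argument of Meng (1994). Let
$$\Xi=P^{h_j/2}\big(Z_{h_j/2},\{f<X_0\}\big),$$
so that $q_j=\mathbb E[\Xi\mid Z_0]$. Given $Z_{h_j/2}$, the state $Z_0$ is itself a draw from $P^{h_j/2}(Z_{h_j/2},\cdot)$. Thus $\mathbb E\Xi^K$ is the probability that a specified one of $n$ conditionally i.i.d. values is the strict maximum. Hence $\mathbb Eq_j^K\le\mathbb E\Xi^K\le1/n$, and Hölder's inequality gives $\mathbb E\prod_jq_j\le1/n$.

Adding the same bound for $-f$ proves the first claim. The second follows by letting $L\to\infty$ and using Proposition 3.1. ∎

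### A.4. A proof of Propositions 4.1 and 6.1

Write $T=2b+1$, where $b=0$ gives Proposition 4.1. Measure lags from the center of the post-treatment window, and set
$$X_h=\frac1T\sum_{|u|\le b}f(Z_{h+u}).$$
Suppose first that the compared values are almost surely distinct.

For $0\le i\le m$, let $B_i=\{d\sum_{j<i}e_jL^j:e_j\in\{0,1\}\}$ and $s_i=\max B_i$. For $h\in B_m$, let $R_h$ count the $h'\in B_m$ with $X_{h'}>X_h$. Define
$$p_i=2^{-i}\sum_{h\in B_i}\mathbb P(R_h\le k).$$
Then $p_m=(k+1)/n$. Also, $p_0$ is the probability that $X_0$ exceeds the $(k+1)$th largest baseline value.

For $i\ge1$, the reflection $h\mapsto s_i-h$ maps $B_{i-1}$ onto $B_i\setminus B_{i-1}$. Therefore
$$p_{i-1}-p_i=2^{-i}\sum_{h\in B_{i-1}}\big[\mathbb P(R_h\le k)-\mathbb P(R_{s_i-h}\le k)\big].\tag{A.3}$$
For $i=m$, this is zero by time reversal.

Fix $1\le i<m$. For $h\in B_i$, let $r_h$ count the $h'\in B_i$ with $X_{h'}>X_h$. Let $\Phi_j(z,x)$ be the probability, given $Z_{s_i+b}=z$, that at most $j$ of the values indexed by $B_m\setminus B_i$ exceed $x$. The Markov property gives
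$$\mathbb P(R_h\le k)=\mathbb E\,\Phi_{k-r_h}(Z_{s_i+b},X_h).$$
Apply this formula at $s_i-h$ and reverse the segment $(Z_{-b},\dots,Z_{s_i+b})$. The reversal preserves its law, exchanges $X_h$ with $X_{s_i-h}$, and exchanges $r_h$ with $r_{s_i-h}$. Hence
$$\mathbb P(R_{s_i-h}\le k)=\mathbb E\,\Phi_{k-r_h}(Z_{-b},X_h).$$
The $r_h$ are distinct elements of $\{0,\dots,2^i-1\}$. So (A.3) implies
$$|p_{i-1}-p_i|\le2^{-i}\sum_{r=0}^{2^i-1}\mathbb E\,\big\|\Phi_{k-r}(Z_{s_i+b},\cdot)-\Phi_{k-r}(Z_{-b},\cdot)\big\|.$$

If $j<0$ or $j\ge n-2^i$, then $\Phi_j$ is constant. Otherwise $\Phi_j(z,\cdot)=G^t_z$ with $t=dL^i-s_i-2b$, where $G_z$ is the law of the $(j+1)$th largest value outside $B_i$ given $Z_{dL^i-b}=z$.

The span $s_i+2b$ is even. Since $2b<d\le s_i$ and $dL^i\ge(L-1)s_i$,
$$\frac{s_i+2b}{t}\le\frac2{L-3}\le\frac8L.$$
Lemma 3.1 now gives $|p_{i-1}-p_i|\le6(8/L)^{1/15}\le7L^{-1/15}$. Summing over $i$,
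$$\Big|p_0-\frac{k+1}n\Big|\le7(m-1)L^{-1/15}.$$
Apply this also to $-f$ and add the probabilities of the two disjoint failure events.

With ties, replace $f(Z_h)$ by $f(Z_h)+\sigma U_h$, where the $U_h$ are i.i.d. uniform and independent of the chain. The failure event is an open set of bias vectors. Fatou's lemma therefore preserves the upper bound as $\sigma\downarrow0$. ∎

### A.5. A proof of Proposition 5.1

The largest lag in $\mathcal C(m,L,2)$ is at most $3L^{m-1}$. Taking $L=\lfloor(N/3)^{1/(m-1)}\rfloor$ in Proposition 4.1 gives the upper bound for large $N$. Enlarging $C_K$ covers the remaining $N$.

For the lower bounds, write $\rho=\rho(\mathcal H)$, and let $C$ denote constants depending only on $K$. A *refresh chain* of rate $\lambda\ge0$ keeps its value with probability $e^{-\lambda}$ each period and otherwise redraws it from its stationary law. Such a chain is reversible.

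*Step 1: A necessary balance condition.* Define
$$\Psi(\lambda)=2\sum_{1\le i<j\le K}e^{-\lambda(h_j-h_i)}-(K-1)\sum_{j=1}^Ke^{-\lambda h_j}.$$
We claim that
$$\sup_{\lambda\ge0}|\Psi(\lambda)|\le C\rho.\tag{A.4}$$

Take a refresh chain $(W_h)$ of rate $\lambda$ with uniform stationary law. Mark each date independently with probability $q$. Let $X_h=W_h$ at marked dates, and let $X_h$ be a fresh uniform draw elsewhere. Adding small i.i.d. continuous noise puts this process in $\mathcal P_0$. As the noise vanishes, the failure probability tends to its value $Q(q)$ under random tie-breaking.

The function $Q$ is a polynomial of degree at most $n$, and $|Q-2/n|\le\rho$ on $[0,1]$. Hence every coefficient of $Q-2/n$ is at most $C\rho$ in absolute value.

With at most one marked date, the $n$ values are i.i.d. With exactly two, at distance $g$, they are i.i.d. unless no refresh intervenes, which has probability $e^{-\lambda g}$. In that case there are $n-1$ distinct values. The failure probability is then $2/(n-1)$ if both marked dates are baselines, and $1/(n-1)$ if one is lag 0. Subtracting $2/n$ and summing over pairs shows that the coefficient of $q^2$ is $\Psi(\lambda)/(n(n-1))$. This proves (A.4).

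*Step 2: The dates split into equal groups.* Consider a sequence of information sets of size $K$ with $\rho\to0$. Along a subsequence, $h_j/h_K\to\tau_j\in[0,1]$ for all $j$. Evaluating (A.4) at $\lambda/h_K$ gives
$$2\sum_{i<j}e^{-\lambda(\tau_j-\tau_i)}=(K-1)\sum_je^{-\lambda\tau_j}\qquad\text{for all }\lambda\ge0.$$
Distinct exponentials are linearly independent, so we may compare coefficients.

Let $z$ of the $\tau_j$ equal 0 and $z'\ge1$ equal 1. The coefficient of $e^{-\lambda}$ gives $2zz'=(K-1)z'$. Thus $K=2z+1$, with $z\ge1$.

The constant term shows that exactly $z^2$ pairs have $\tau_i=\tau_j$. Of these, $\binom z2$ lie at zero. The other $\binom{z+1}2$ exhaust all pairs among the remaining $z+1$ baselines. Hence $\tau_j=0$ for $j\le z$ and $\tau_j=1$ for $j>z$.

The two groups $\{0,h_1,\dots,h_z\}$ and $\{h_{z+1},\dots,h_K\}$ therefore have total span
$$\ell\equiv h_z+(h_K-h_{z+1})=o(h_K).$$

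*Step 3: The groups are well separated.* Let $S=\sum_{j\le z}h_j$. Let $\Delta$ be the sum of $h_j-h_i$ over baseline pairs $i<j$ in the same group. Direct differentiation gives
$$\Psi'(0)/2=(2z+1)S-\Delta.$$

Pass to a further subsequence on which all within-group distances divided by $\ell$ converge, and evaluate (A.4) at $\lambda/\ell$ for $\lambda>0$. Terms involving a distance between the groups vanish. Differentiating the limiting identity at $\lambda=0$ yields $\Delta=zS+o(\ell)$. Since $S\ge h_z$ and $\Delta\ge h_K-h_{z+1}$,
$$\Psi'(0)/2=S+\Delta+o(\ell)\ge(1-o(1))\,\ell.$$

Newman's (1976) inequality states that a real sum $g(\lambda)=\sum_jc_je^{-\gamma_j\lambda}$ with distinct $\gamma_j\ge0$ satisfies
$$\sup_{\lambda\ge0}|g'(\lambda)|\le11\Big(\sum_j\gamma_j\Big)\sup_{\lambda\ge0}|g(\lambda)|.$$
The function $\Psi$ has at most $K^2$ exponents, each at most $h_K$. With (A.4), this gives $\ell\le\Psi'(0)\le C\rho h_K$ eventually along the subsequence.

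The original sequence was arbitrary, and $C$ does not depend on it. So there is $\rho_K>0$ such that $\rho(\mathcal H)\le\rho_K$ implies
$$K=2z+1\qquad\text{and}\qquad \ell/h_K\le C\rho\le\tfrac12.\tag{A.5}$$

*Step 4: The nearer group inherits a small error.* Suppose (A.5) holds, and let $\mathcal H'=\{h_1,\dots,h_z\}$. Take any process $X$ in $\mathcal P_0$, with failure probabilities $M$ for $\mathcal H$ and $M'$ for $\mathcal H'$. Let $W$ be an independent refresh chain of rate $1/h_K$, uniform on $\{0,1\}$. The process $4W_h+\arctan X_h$ also belongs to $\mathcal P_0$.

With probability at least $1-\ell/h_K$, no refresh occurs inside either group. Condition on this event. The values of $W$ on the two groups are then $(1,0)$ and $(0,1)$ with probability
$$\beta=\tfrac14\big(1-e^{-(1-\ell/h_K)}\big)\ge\tfrac1{11}$$
each. In the first case, failure means that $X_0$ exceeds every baseline in $\mathcal H'$. In the second, it means that $X_0$ is below all of them. The conditional failure probability of the new process is thus $(1-2\beta)M+\beta M'$.

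Since $2/n=(1-2\beta)(2/n)+\beta\cdot2/(z+1)$, we obtain
$$\beta\,\Big|M'-\frac2{z+1}\Big|\le2\rho+\frac{\ell}{h_K}.$$
Taking the supremum over $X$ and using (A.5),
$$\rho(\mathcal H')\le C\rho(\mathcal H),\qquad h_z\le C\rho(\mathcal H)\,h_K.\tag{A.6}$$

*Step 5: Induction.* Suppose the error can be made arbitrarily small with $n\ge3$ dates. By (A.5) and (A.6), $n$ is even and the same is possible with $n/2$ dates. Repeating shows that $n$ is a power of two, which proves part 1.

For $n=2^m$, we show by induction on $m$ that $h_K\,\rho(\mathcal H)^{m-1}$ is bounded below by a positive constant. For $m=1$, this reads $h_1\ge1$. For $m\ge2$, it is immediate if $\rho(\mathcal H)>\rho_K$. Otherwise (A.6) gives
$$h_K\,\rho(\mathcal H)^{m-1}\ge C^{-(m-1)}\,h_z\,\rho(\mathcal H')^{m-2},$$
with the last factor read as 1 when $m=2$, and the induction hypothesis applies. Since $h_K\le N$, the lower bound in part 2 follows. ∎
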